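\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{teo}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\hg}{\widehat{\boldsymbol{\gamma}}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\hp}{\widehat{\pi}^{*}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}

\title{Convergence of the reinforced doubly adaptive biased coin design:\\
A comparison with a coin of fixed bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the limit theorem of Baldi Antognini and Zagoraiou
(2012) for the reinforced doubly adaptive biased coin design: the
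allocation proportions converge almost surely to any continuous target
with values in $(0,1)$, and the least squares estimator is strongly
consistent and asymptotically normal. We give a short proof based on one
observation. If the design and a coin of fixed bias are run on the same
random numbers, and the bias exceeds the limit of the estimated target,
then from some time on the design cannot overtake the coin or increase
its lead. The strong law for coin tossing thereby replaces the usual
martingale decomposition of the assignments and its analysis at last
passage times. The randomization function may be discontinuous, and the
target need not be differentiable.
\end{abstract}

\section{Introduction}

A clinical trial should treat its own patients well and should also yield
precise conclusions. The allocation that reconciles these aims usually
depends on unknown treatment effects and on prognostic factors, so it has
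to be estimated while the trial is running. The estimates then govern the
assignments, and the assignments determine which data are collected. One
must prove that this feedback leads to the intended allocation.

Several procedures of this type have followed Efron's biased coin
\cite{Efr71}, among them the doubly adaptive biased coin design
\cite{Eis94,HZ04}, the sequential maximum likelihood design \cite{MPG01}
and the efficient randomized-adaptive design (ERADE) \cite{HZH09}. For
categorical covariates, Baldi Antognini and Zagoraiou \cite{BZ12} brought
such rules into a single class, the reinforced doubly adaptive biased
coin design (RDBCD). Their main result, Theorem~7.1, gives its strong
consistency and the asymptotic normality of the ensuing estimator.

Their proof follows the method of Hu, Zhang and He \cite{HZH09}. The
number of assignments to a treatment is split into a martingale and a
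drift, and both parts are estimated from the last time at which the
treatment was under-represented. The downcrossing theory of \cite{BZ15}
rests on the same scheme; its Theorem~3.1, for a constant target, is the
shortest version known to us. So does the recent multi-treatment analysis
of Yagouti, Degenne and Kaufmann \cite{YDK26}. Zhang \cite{Zha26} obtains
finer results, for differentiable targets, through stochastic
approximation and Gaussian approximation.

Our aim is to prove the theorem of \cite{BZ12} without these tools. We
compare the number of assignments with the number of heads of an ordinary
coin driven by the same random numbers. Their difference is an integer,
and the sign of a single increment shows that it is bounded on one side.

Coupling through common uniform variables is a classical device, and the
comparison of an urn process with simpler ones goes back at least to
Hill, Lane and Sudderth \cite{HLS80}. What we have not seen in the design
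literature is the use of the coin's realized count as a barrier for a
rule with an estimated target. The rest of the argument is known. Showing
first that the estimates have some limit, and identifying it afterwards,
is an idea from \cite{HZ04,HZH09}, also used in \cite{BZ12}. The normality
argument is the standard one for regression with random regressors; see
\cite{LW82}. We prove these steps too, so that only textbook limit
theorems are quoted.

Section~\ref{s2} sets up the model. Section~\ref{s3} describes the design
and makes the comparison, Section~\ref{s4} states the theorem, and
Section~\ref{s5} discusses what has been saved. The remaining proofs are
in the Appendix.

\section{The linear model with categorical covariates}\label{s2}

Patient $i$ arrives with a profile $Z_i$ in the set of strata
$\mathcal S=\{0,\dots,J\}\times\{0,\dots,L\}$, determined by two
categorical covariates. Each profile is independent of the previous
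history and equals $s$ with probability $p(s)\in(0,1)$; write
$\mathbf p=(p(s))_{s\in\mathcal S}$. The patient receives treatment $A$
($\delta_i=1$) or $B$ ($\delta_i=0$), and a response $Y_i$ is observed.
We call $C_i=(Z_i,\delta_i)$ the patient's \emph{cell}.

Let $\mathbf f(s)$ list the $J$ dummy variables of the first covariate,
the $L$ dummy variables of the second, and their $JL$ products. For a
cell $c=(s,d)$ put
\[
\bx_c=\bigl(d,\;1-d,\;d\,\mathbf f(s)^t,\;(1-d)\,\mathbf f(s)^t\bigr)^t .
\]
With $\bg=(\mu_A,\mu_B,\boldsymbol\beta_A^t,\boldsymbol\beta_B^t)^t$, the
homoscedastic model of \cite{BZ12} reads, in sequential form,
\begin{equation}\label{model}
Y_i=\bx_{C_i}^t\bg+e_i,\qquad
E(e_i\mid\cG_{i-1})=0,\qquad E(e_i^2\mid\cG_{i-1})=\sigma^2,
\end{equation}
where $\cG_{i-1}=\sigma(C_1,Y_1,\dots,C_{i-1},Y_{i-1},C_i)$ is the
information available just before $Y_i$ is observed.

\begin{remark}\label{r:lind}
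All the almost sure statements below need only \eqref{model}. For
asymptotic normality we use the Lindeberg condition: for every $\eta>0$,
\begin{equation}\label{lind}
\frac1n\sum_{i=1}^n
E\bigl(e_i^2\one_{\{|e_i|>\eta\sqrt n\}}\mid\cG_{i-1}\bigr)\to0
\qquad\text{in probability.}
\end{equation}
This is automatic under the usual understanding that the conditional law
of a response depends only on the patient's cell, because there are then
finitely many error laws, each of finite variance. Some such convention
is implicit in \cite{BZ12}, since two moments alone cannot give the
normal limit. For instance, independent symmetric errors with
$|e_i|=2^i\sigma$ with probability $4^{-i}$, and $e_i=0$ otherwise,
satisfy \eqref{model} but almost surely vanish from some index on.
\end{remark}

The model is saturated. Indeed, the constant and the dummy variables of
one covariate span all functions of that covariate, so the
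$|\mathcal S|$ coordinates of $(1,\mathbf f^t)$ span all functions on
$\mathcal S$. Hence the vectors $\bx_c$ form a basis of
$\mathbb R^{2|\mathcal S|}$.

Let $K_n(c)$ be the number of the first $n$ patients in cell $c$, and
$\overline Y_n(c)$ their mean response. Since the fitted values in the
different cells can be chosen freely, the least squares estimator $\hg_n$
solves
\begin{equation}\label{ls}
\bx_c^t\hg_n=\overline Y_n(c)\qquad\text{for all $c$ with }K_n(c)>0 .
\end{equation}
While some cells are empty we take the solution of least norm, which is
the one given by the Moore--Penrose inverse.

\begin{prop}\label{p:ls}
Under any sequential allocation rule, $\hg_n$ converges almost surely to
a finite limit. This limit is almost surely $\bg$ on the event that
$K_n(c)\to\infty$ for every cell $c$.
\end{prop}

The proof is given in Appendix~\ref{a1}.

\section{The reinforced design and the coin of fixed bias}\label{s3}

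After $n$ assignments, stratum $s$ contains $N_n(s)$ patients, of whom
$\widetilde N_n(s)=K_n(s,1)$ have received $A$. Its allocation proportion
is $\pi_n(s)=\widetilde N_n(s)/N_n(s)$. By the strong law of large
numbers, $N_n(s)/n\to p(s)$ almost surely.

A \emph{target} is a continuous function $\bpi^*(\cdot,\cdot)$ of the
regression parameter and the vector of stratum probabilities, with values
in $(0,1)^{\mathcal S}$. Its true value and its current estimate are
\[
\bpi^*=\bpi^*(\bg,\mathbf p),\qquad
\widehat{\bpi}^*_n=\bpi^*(\hg_n,\widehat{\mathbf p}_n),
\]
where $\widehat{\mathbf p}_n$ is the vector of empirical frequencies, or
any other strongly consistent estimator of $\mathbf p$. Each component of
the target may depend on the parameters of all the strata.

After an initial group of $2m$ patients, the RDBCD gives $A$ to patient
$n+1$, if $Z_{n+1}=s$, with probability
\begin{equation}\label{rule}
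\varphi_n(s)=\varphi\bigl(\pi_n(s),\hp_n(s),\widehat p_n(s)\bigr).
\end{equation}
Of the conditions imposed on $\varphi:(0,1)^3\to[0,1]$ in \cite{BZ12} we
need only two: $\varphi(x,y,z)$ is nonincreasing in $x$, and
$\varphi(y,y,z)=y$. To define the rule at $x=0,1$, extend $\varphi$ in any
way that keeps it monotone in $x$, for example by one-sided limits. If
some stratum is empty or $\widehat{\mathbf p}_n$ has a zero entry, the
assignment probability may be arbitrary; almost surely this happens only
finitely often. Thus, almost surely, for all large $n$,
\begin{equation}\label{sign}
\pi_n(s)>\hp_n(s)\ \Rightarrow\ \varphi_n(s)\le\hp_n(s),
\qquad
\pi_n(s)<\hp_n(s)\ \Rightarrow\ \varphi_n(s)\ge\hp_n(s).
\end{equation}
Nothing else about the randomization function will be used.

\begin{prop}\label{p:coin}
Fix a stratum $s$. Almost surely, if $\hp_n(s)$ converges to a limit
$v\in(0,1)$, possibly random, then $\pi_n(s)\to v$.
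\end{prop}

\begin{proof}
The statement concerns only the law of the trial, so we may generate the
assignments as $\delta_{n+1}=\one_{\{U_{n+1}\le\varphi_n(Z_{n+1})\}}$,
where each $U_i$ is uniform on $(0,1)$ and independent of $Z_i$ and of
all that precedes it. The pairs $(Z_i,U_i)$ are then i.i.d. Drop $s$ from
the notation and let
\[
R_n(q)=\sum_{i=1}^n\one_{\{Z_i=s,\;U_i\le q\}}
\]
be the number of patients in the stratum to whom a coin of bias $q$ would
have given $A$. By the strong law, outside one null set,
$N_n\to\infty$ and $R_n(q)/N_n\to q$ for every rational $q\in(0,1)$. Fix
such an outcome for which \eqref{sign} eventually holds and $\hp_n\to v$.
The rest of the proof is deterministic.

Take a rational $q\in(v,1)$ and consider the integer
$D_n=\widetilde N_n-R_n(q)$. Its increments are
\[
D_{n+1}-D_n=\one_{\{Z_{n+1}=s\}}
\bigl(\one_{\{U_{n+1}\le\varphi_n\}}-\one_{\{U_{n+1}\le q\}}\bigr).
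\]
From some index $n_0$ on, \eqref{sign} holds and both $q$ and
$R_n(q)/N_n$ exceed $\hp_n$. For $n\ge n_0$, therefore,
\begin{equation}\label{key}
D_n\ge0
\quad\Longrightarrow\quad \pi_n>\hp_n
\quad\Longrightarrow\quad \varphi_n\le\hp_n<q
\quad\Longrightarrow\quad D_{n+1}\le D_n .
\end{equation}
If instead $D_n<0$, then $D_{n+1}\le0$. Hence
$D_n\le\max(D_{n_0},0)$ for all $n\ge n_0$, and division by $N_n$ gives
$\limsup\pi_n\le q$.

For a rational $q\in(0,v)$, the inequalities in \eqref{key} are all
reversed. Then $D_n$ is bounded below and $\liminf\pi_n\ge q$. Let $q$
tend to $v$ from both sides.
\end{proof}

\section{Strong consistency and asymptotic normality}\label{s4}

The target prescribes the cell frequencies $w_{(s,1)}=p(s)\pi^*(s)$ and
$w_{(s,0)}=p(s)[1-\pi^*(s)]$. The corresponding information matrix is
\begin{equation}\label{info}
\cM(\bpi^*)=\sum_c w_c\,\bx_c\bx_c^t .
\end{equation}
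It is positive definite, because the $w_c$ are positive and the $\bx_c$
form a basis.

\begin{teo}[{\cite[Theorem 7.1]{BZ12}}]\label{main}
Assume model \eqref{model}. For any continuous target with values in
$(0,1)^{\mathcal S}$, the RDBCD \eqref{rule} satisfies
\[
\bpi_n\to\bpi^*,\qquad \widehat{\bpi}^*_n\to\bpi^*,\qquad \hg_n\to\bg
\qquad\text{almost surely.}
\]
Moreover, with responses as in Remark~\ref{r:lind},
\[
\sqrt n\,(\hg_n-\bg)\to N\bigl(\mathbf 0,\sigma^2\cM(\bpi^*)^{-1}\bigr)
\qquad\text{in law.}
\]
\end{teo}

The proof is given in Appendix~\ref{a2}.

\begin{remark}
The block form displayed in \cite{BZ12} can be read off from
\eqref{info}. Each coordinate of $(1,\mathbf f^t)$ is the indicator of a
set of strata: the whole grid, a row, a column or a single stratum. The
entry for two $A$-coordinates, with sets $H$ and $H'$, is
$\sum_{s\in H\cap H'}p(s)\pi^*(s)$. For two $B$-coordinates it is
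$\sum_{s\in H\cap H'}p(s)[1-\pi^*(s)]$, and mixed entries vanish.

Two misprints have been corrected here. The factor $\sigma^2$ is missing
from the covariance in \cite{BZ12}. Also, the nonzero $B$-entries are
printed there as one minus the corresponding $A$-entries, which is right
only for the diagonal entry of $\mu_B$. For $J=L=1$, $p\equiv1/4$ and
$\pi^*\equiv1/2$, the printed matrix has the principal minor
$\frac12\cdot\frac78-(\frac78)^2<0$, so it cannot be an information
matrix.
\end{remark}

\begin{remark}
The estimator inserted in the target may be any one having the two
properties in Proposition~\ref{p:ls}, which are also the properties
invoked in the proof in \cite{BZ12}. The argument applies unchanged to
any number of categorical covariates when all interactions are included.
\end{remark}

\section{Discussion}\label{s5}

The proof in \cite{BZ12} compares $\widetilde N_n$ with the curve
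$N_n\hp_n$. Random fluctuations can carry the count across this curve at
any time, so its excursions have to be estimated. This calls for the
martingale of the assignments, a last passage time, Ces\`aro averages of
the estimated target up to that time and up to $n$, and a distinction
between bounded and unbounded last passage times. For a constant target
the averages disappear, but the other ingredients remain
\cite[Theorem~3.1]{BZ15}.

The barrier $R_n(q)$ is subject to the same random fluctuations as the
design. For $q>v$ and large $n$ it cannot be crossed upwards at all, so
there are no excursions to estimate, and \eqref{key} takes the place of
all four ingredients. Martingales enter only through the responses.
Finally, writing the information as the sum \eqref{info} makes its
convergence and nonsingularity immediate, with no need for the
partitioned matrix calculations of \cite{BZ12}.

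The comparison gives first-order limits for the allocation, as
Theorem~\ref{main} requires. It does not recover the rates or the central
limit theorems for the allocation proportions that are proved under
further assumptions in \cite{HZ04,HZH09,YDK26,Zha26}.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{p:ls}}\label{a1}

Fix a cell $c$. Both $\one_{\{C_i=c\}}$ and $K_i(c)$ are
$\cG_{i-1}$-measurable. Hence
\[
\sum_{i\le n:\;C_i=c}\frac{e_i}{K_i(c)}
\]
is a martingale, with second moment at most $\sigma^2\sum_{k\ge1}k^{-2}$.
Being bounded in $L^2$, it converges almost surely. If
$K_n(c)\to\infty$, Kronecker's lemma gives
$\overline Y_n(c)\to\bx_c^t\bg$. Otherwise the cell stays empty or its
mean is eventually constant.

The set of nonempty cells is also eventually constant. From then on, by
\eqref{ls}, $\hg_n$ is a fixed linear function of the means of these
cells, so it converges. If every count diverges, then
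$\bx_c^t\hg_n\to\bx_c^t\bg$ for all $c$, and thus $\hg_n\to\bg$.\qed

\subsection{Proof of Theorem \ref{main}}\label{a2}

\emph{Strong consistency.} All the statements in this paragraph hold
almost surely. By Proposition~\ref{p:ls}, $\hg_n$ has a finite limit
$\bg_\infty$. By continuity,
\[
\widehat{\bpi}^*_n\to\mathbf v=\bpi^*(\bg_\infty,\mathbf p)
\in(0,1)^{\mathcal S},
\]
and Proposition~\ref{p:coin} gives $\bpi_n\to\mathbf v$. Since
$0<v(s)<1$ and $N_n(s)\to\infty$ for each $s$, every cell count diverges.
The second part of Proposition~\ref{p:ls} now gives $\bg_\infty=\bg$,
and so $\mathbf v=\bpi^*$.

\medskip\noindent
\emph{Asymptotic normality.} We use the martingale central limit theorem
\cite[Corollary~3.1]{HH80} in the following form. Let $\xi_{ni}$,
$1\le i\le n$, be square integrable martingale differences for
$(\cG_i)$. Suppose that, in probability,
\[
\sum_{i=1}^n E(\xi_{ni}^2\mid\cG_{i-1})\to\tau^2,\qquad
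\sum_{i=1}^n E\bigl(\xi_{ni}^2\one_{\{|\xi_{ni}|>\eta\}}\mid\cG_{i-1}\bigr)\to0
\]
for a constant $\tau^2$ and every $\eta>0$. Then
$\sum_i\xi_{ni}\to N(0,\tau^2)$ in law.

By the first part of the proof, $K_n(c)/n\to w_c$ almost surely, so
\[
\mathbf M_n=\frac1n\sum_{i=1}^n\bx_{C_i}\bx_{C_i}^t
=\sum_c\frac{K_n(c)}{n}\,\bx_c\bx_c^t\to\cM(\bpi^*)
\qquad\text{almost surely.}
\]
In particular $\mathbf M_n$ is eventually invertible, and then the normal
equations give
\[
\sqrt n\,(\hg_n-\bg)=\mathbf M_n^{-1}\mathbf V_n,
\qquad \mathbf V_n=\frac1{\sqrt n}\sum_{i=1}^n\bx_{C_i}e_i .
\]
For a fixed vector $\mathbf a$, take
$\xi_{ni}=n^{-1/2}\mathbf a^t\bx_{C_i}e_i$. The conditional variances sum
to $\sigma^2\mathbf a^t\mathbf M_n\mathbf a$, which tends to
$\sigma^2\mathbf a^t\cM(\bpi^*)\mathbf a$. The second condition follows
from \eqref{lind}, because $\mathbf a^t\bx_{C_i}$ is bounded by a
constant. By the Cram\'er--Wold device,
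$\mathbf V_n\to N(\mathbf 0,\sigma^2\cM(\bpi^*))$ in law, and Slutsky's
theorem completes the proof.\qed

\begin{thebibliography}{99}

\bibitem{BZ12}
\textsc{Baldi Antognini, A.} and \textsc{Zagoraiou, M.} (2012).
Multi-objective optimal designs in comparative clinical trials with
covariates: The reinforced doubly adaptive biased coin design.
\emph{Ann. Statist.} \textbf{40} 1315--1345.

\bibitem{BZ15}
\textsc{Baldi Antognini, A.} and \textsc{Zagoraiou, M.} (2015).
On the almost sure convergence of adaptive allocation procedures.
\emph{Bernoulli} \textbf{21} 881--908.

\bibitem{Efr71}
\textsc{Efron, B.} (1971). Forcing a sequential experiment to be
balanced. \emph{Biometrika} \textbf{58} 403--417.

\bibitem{Eis94}
\textsc{Eisele, J. R.} (1994). The doubly adaptive biased coin design for
sequential clinical trials. \emph{J. Statist. Plann. Inference}
\textbf{38} 249--261.

\bibitem{HH80}
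\textsc{Hall, P.} and \textsc{Heyde, C. C.} (1980).
\emph{Martingale Limit Theory and Its Application}. Academic Press,
New York.

\bibitem{HLS80}
\textsc{Hill, B. M.}, \textsc{Lane, D.} and \textsc{Sudderth, W.} (1980).
A strong law for some generalized urn processes. \emph{Ann. Probab.}
\textbf{8} 214--226.

\bibitem{HZ04}
\textsc{Hu, F.} and \textsc{Zhang, L.-X.} (2004). Asymptotic properties
of doubly adaptive biased coin designs for multitreatment clinical
trials. \emph{Ann. Statist.} \textbf{32} 268--301.

\bibitem{HZH09}
\textsc{Hu, F.}, \textsc{Zhang, L.-X.} and \textsc{He, X.} (2009).
Efficient randomized-adaptive designs. \emph{Ann. Statist.} \textbf{37}
2543--2560.

\bibitem{LW82}
\textsc{Lai, T. L.} and \textsc{Wei, C. Z.} (1982). Least squares
estimates in stochastic regression models with applications to
identification and control of dynamic systems. \emph{Ann. Statist.}
\textbf{10} 154--166.

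\bibitem{MPG01}
\textsc{Melfi, V. F.}, \textsc{Page, C.} and \textsc{Geraldes, M.} (2001).
An adaptive randomized design with application to estimation.
\emph{Canad. J. Statist.} \textbf{29} 107--116.

\bibitem{YDK26}
\textsc{Yagouti, R.}, \textsc{Degenne, R.} and \textsc{Kaufmann, E.}
(2026). On response-adaptive targeting strategies for multi-treatment
experiments. arXiv:2606.17777.

\bibitem{Zha26}
\textsc{Zhang, L.-X.} (2026). Efficient doubly adaptive biased coin
designs for multiple treatments. arXiv:2607.17176.

\end{thebibliography}
\end{document}
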